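# On Minimax-Optimal Rank Recovery in Topic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of topics in a corpus of $M$ documents, each with $n$ words, is modeled as the rank $T$ of a probability matrix with singular values $\sigma_1\ge\dots\ge\sigma_T>0$. Behmardi and Raich recover $T$ when $n\sigma_T^2$ exceeds about $4M$. We show that $T$ can be recovered with probability $1-\delta$ once $n\sigma_T^2$ exceeds a universal constant times $\sigma_1\sqrt\lambda+\lambda\min(\sigma_1,1)+\lambda^9/n$, where $\lambda=\ln(T/\delta)$. This condition involves neither the vocabulary size nor the number of documents. No anchor word, prior, incoherence condition or bound on the rank is assumed. The estimator takes only the corpus and $\delta$ as input and needs one eigenvalue computation. A lower bound shows that the first two terms are necessary, which determines the minimax threshold up to a universal constant whenever $n\sigma_1\ge\lambda^9$.**

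***Index Terms*—Topic models, Rank estimation, Confidence constraints, Minimax rates, Non-Hermitian random matrices.**

## I. Introduction

Topic models such as probabilistic latent semantic indexing (pLSI) [2] and latent Dirichlet allocation (LDA) [3] describe each document as a mixture of a few word distributions. Choosing their number amounts to finding the rank $T$ of an $L\times M$ probability matrix $\Psi$ from $n$ samples per column. Behmardi and Raich [1] minimize the rank over a Frobenius confidence ball of radius $\epsilon\approx\sqrt{M/n}$. Their Theorem 1 gives exact rank recovery, with error at most $2\epsilon$, provided that $\sigma_T>2\epsilon$.

Later guarantees take several forms. Klopp et al. [4] threshold the sample singular values at $4\sqrt{M\ln(L+M)/n}$. The operator norm bounds of [5] adapt to the word frequencies, but retain row sums and logarithms of the dimensions. Cheng, He and Liu [6] threshold an unbiased second moment under Dirichlet priors. In our normalization, their noise level corresponds to $n\sigma_T^2$ of order $\sqrt{M/\delta}$. Other methods rely on anchor words [7] or on Marchenko–Pastur asymptotics [8].

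The closest ideas come from other models. Bordenave, Coste and Nadakuditi [9] split the observed entries of a matrix at random, and detect singular values down to a Kesten–Stigum threshold from the eigenvalues of a non-symmetric product. Related uses of asymmetry appear in [11], [12], and Stephan and Zhu [10] reach a similar threshold for long matrices. The results of [9], [10] have sharp constants, but require delocalized singular vectors and a rank that is small relative to the dimension. For networks, the analogue of the ratio $n\sigma_T^2/\sigma_1$ governs estimation of the number of communities [13].

Our contributions are the following. 1) We recover the rank of an arbitrary probability matrix under a condition that depends only on $n,\sigma_1,\sigma_T$ and $\ln(T/\delta)$. 2) We do so without prior knowledge of $T$ or of the singular values. 3) We prove a lower bound that matches, including the powers of $\ln(T/\delta)$, outside a polylogarithmic range of $n\sigma_1$. 4) As the main tool, we prove a dimension-free moment inequality for traces of the sampling noise.

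We borrow the splitting idea from [9]. Counting eigenvalues by the trace of a filter is standard in numerical linear algebra [16]. Our moment inequality builds on the graph sum method of Mingo and Speicher [14] and on $st$-numberings [15].

Section II fixes the model and Section III defines the estimator. Section IV proves the recovery guarantee, Section V proves the lower bound, and Section VI concludes. The appendices prove three lemmas.

## II. Problem formulation

### A. Sampling model

Let $\Psi\in\mathbb R^{L\times M}$ be nonnegative with columns summing to one. Document $d$ consists of words $w_{d1},\dots,w_{dn}$ drawn from the column $\Psi_{\cdot d}$, and all draws are independent. This covers pLSI, and LDA conditionally on its latent matrices. If only counts are stored, a uniformly random ordering of each document restores this model.

Throughout, $n\ge4$ and $0<\delta\le1/10$. The hypothesis of [1] cannot hold for smaller $n$, because $\sigma_T^2\le M$. Table I lists the notation.

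TABLE I: NOTATION

| Symbol | Meaning |
|---|---|
| $\hat\Psi$ | Matrix of empirical word frequencies |
| $T$ | Rank of $\Psi$ |
| $\sigma_1\ge\dots\ge\sigma_T$ | Nonzero singular values of $\Psi$ |
| $\lambda$, $m$ | $\ln(T/\delta)$, $\lfloor n/4\rfloor$ |
| $\lVert B\rVert$, $\lVert B\rVert_*$ | Operator norm, nuclear norm |
| $\lVert Z\rVert_p$ | $L^p$ norm of a scalar random variable |
| $C$ | A universal constant, which may change between uses |

### B. Recovering the number of topics

We ask how small $\sigma_T$ can be if $T$ is to be found with probability $1-\delta$. The answer involves the function
$$R(\sigma,\lambda)=\sigma\sqrt\lambda+\lambda\min(\sigma,1).$$
We also want a probability matrix of rank $T$ close to $\Psi$. For this we use [1, Lemma 4]: with probability at least $1-\delta$,
$$\|\hat\Psi-\Psi\|_F\le\epsilon,\qquad \epsilon^2=\frac1n\Big(M+\sqrt{(\delta^{-1}-1)\tfrac M2\big(1+\tfrac3n\big)}\Big).\tag{1}$$

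## III. Rank recovery from split documents

### A. Splitting and thinning

Let $\chi_{di},\chi'_{di}$ be independent fair coins in $\{0,1\}$, and let $e_l$ denote the standard basis vectors. For $1\le i\le m$ put
$$\xi_{di}=\chi_{di}(e_{w_{d,4i-3}}+e_{w_{d,4i-2}}),\qquad \xi'_{di}=\chi'_{di}(e_{w_{d,4i-1}}+e_{w_{d,4i}}).$$
Define $X_{\cdot d}=m^{-1}\sum_i\xi_{di}$ and $Y_{\cdot d}=m^{-1}\sum_i\xi'_{di}$. The matrices $X$ and $Y$ are independent, nonnegative and unbiased for $\Psi$. The coins make the covariance of each column diagonal. We write $\mu_1,\dots,\mu_L\in\mathbb C$ for the eigenvalues of $XY^\top$.

### B. A smooth eigenvalue count

For an integer $\ell\ge1$ and $\tau>0$, define the classical majority polynomial and a filter by
$$q_\ell(x)=\sum_{k=\ell}^{2\ell-1}\binom{2\ell-1}{k}x^k(1-x)^{2\ell-1-k},\qquad 
\phi(z)=q_\ell\Big(1-\frac{\sin^2(z/\tau)}{(z/\tau)^2}\Big).$$
The function $\phi$ is even and entire, with $\phi(0)=0$. Hence
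$$\mathcal N(\tau,\ell)=\sum_i\phi(\sqrt{\mu_i})$$
is well defined. It is real because nonreal eigenvalues occur in conjugate pairs. Algorithm 1 selects $\tau$ and $\ell$ from the data. It uses a sufficiently large universal constant $K$, fixed once and for all.

**Algorithm 1** Estimating the number of topics

1. Form $X,Y$ and compute the eigenvalues $\mu_i$.
2. For $\ell=1,\dots,\lceil\log_2(4\min(L,M)/\delta)\rceil$:
   - Let $\hat\sigma_\ell$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\sqrt2\max\{(\sum_i\mu_i^\ell)^{1/(2\ell)},\,K\ell^3/m\}$.
   - Put $\tau_\ell=K\big(R(\hat\sigma_\ell,\ell)/m+\ell^9/m^2\big)^{1/2}$ and $\mathcal N_\ell=\mathcal N(\tau_\ell,\ell)$.
3. Let $\hat\ell$ be the largest $\ell$ with $|\mathcal N_\ell|\ge\delta2^\ell/16$, or $1$ if there is none.
4. Return the integer $\hat T$ nearest to $\mathcal N_{\hat\ell}$.

### C. Confidence-constrained matrix estimate

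To estimate the matrix, we add one constraint to the program of [1]:
$$\begin{aligned}\text{minimize}\quad&\operatorname{Rank}(\tilde\Psi)\\
\text{subject to}\quad&\|\tilde\Psi-\hat\Psi\|_F\le\epsilon,\quad \tilde\Psi\ge0,\quad 1^\top\tilde\Psi=1^\top,\\
&\sigma_{\hat T}(\tilde\Psi)\ge\tau_{\hat\ell}.\end{aligned}\tag{2}$$
Like the original, this program is nonconvex. It is not needed to compute $\hat T$.

## IV. Exact rank recovery: dimension-free guarantees

**Theorem 1:** There is a universal constant $C_1$ with the following property. Let $\Psi$ be any probability matrix of rank $T$ with
$$n\sigma_T^2\ \ge\ C_1\Big(\sigma_1\sqrt\lambda+\lambda\min(\sigma_1,1)+\frac{\lambda^9}{n}\Big).\tag{3}$$
Then:

1) With probability at least $1-\delta$, Algorithm 1 returns $\hat T=T$.
2) With probability at least $1-2\delta$, (2) is feasible, and each solution $\Psi_0$ satisfies $\operatorname{Rank}(\Psi_0)=T$ and $\|\Psi_0-\Psi\|_F\le2\epsilon$.

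The proof uses one definition and three lemmas. Put
$$P=\begin{pmatrix}0&\Psi\\\Psi^\top&0\end{pmatrix},\qquad A=\begin{pmatrix}0&X\\Y^\top&0\end{pmatrix},\qquad H=A-P.$$
The nonzero eigenvalues of $P$ are $\pm\sigma_1,\dots,\pm\sigma_T$. Since $A^2=\operatorname{diag}(XY^\top,Y^\top X)$, we have $\mathcal N=\frac12\operatorname{tr}\phi(A)$ and $\sum_i\mu_i^\ell=\frac12\operatorname{tr}A^{2\ell}\ge0$.

**Definition 2:** A pair $(\sigma,u)$ is *admissible* if $\sigma\ge\sigma_1$ and $u$ is an integer with $1\le u\le\max(1,\sigma^2)$. Its *noise function* is
$$\rho(x)=C_0\Big(\sqrt{\frac{x\sigma}{m\sqrt u}}+\frac{xu^{7/2}}m\Big),$$
where $C_0$ is the universal constant of the next lemma. Note that $\rho(cx)\le c\rho(x)$ for $c\ge1$.

**Lemma 3:** Let $(\sigma,u)$ be admissible and let $p\ge2$ be even. Let $B_1,\dots,B_j$ be deterministic complex matrices of operator norm one, and put $\Lambda=\min(T,\|B_1\|_*,\dots,\|B_j\|_*)$. Then
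$$\|\operatorname{tr}(B_1HB_2H\cdots B_jH)\|_p\le u\Lambda\,\rho(pj+u)^j.$$

*Proof:* See Appendix A. ∎

The norm $\|H\|$ can be far larger than $\rho$. Lemma 3 shows that this does not affect traces in which $H^\top$ never occurs.

**Lemma 4:** Let $(\sigma,u)$ be admissible, $u\le\ell$ and $\tau\ge600\rho(\ell)$. Then
$$\|\mathcal N(\tau,\ell)\|_2\le4T^22^{\ell/2}.\tag{4}$$
If also $\sigma_T\ge7\tau$, then
$$\|\mathcal N(\tau,\ell)-T\|_2\le T^24^{-\ell}.\tag{5}$$

*Proof:* See Appendix B. ∎

**Lemma 5:** Let $2^\ell\ge T$ and $v_\ell=\max\{(\sum_a\sigma_a^{2\ell})^{1/(2\ell)},K\ell^3/m\}$. If $K$ is large enough, then $v_\ell\le\hat\sigma_\ell<4v_\ell$ with probability at least $1-16^{-\ell}$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* 1) Let $\ell_*=\lceil\log_2(4T/\delta)\rceil$. This value is in the range scanned by Algorithm 1, and $\ell_*\le C\lambda$. By Lemma 5, outside an event of probability at most $\delta^4$, we have $\hat\sigma_\ell\in[v_\ell,4v_\ell)$ for all $\ell\ge\ell_*$. Each such interval contains two powers of two. We apply Lemma 4 to both deterministic candidates $\sigma$ and their thresholds $\tau$, and take a union bound.

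Each candidate satisfies $\sigma\ge\sigma_1$. Choose $u=\max(1,\lfloor\min(\sigma^2,\ell)\rfloor)$. The three cases $\sigma\le1$, $1<\sigma^2\le\ell$ and $\sigma^2>\ell$ all give $\ell\sigma/\sqrt u\le\sqrt2R(\sigma,\ell)$. Thus $\rho(\ell)\le2C_0\tau/K$, and Lemma 4 applies if $K\ge1200C_0$.

Moreover, $\sigma\le6\sigma_1+4K\ell^3/m$, so
$$R(\sigma,\ell)\le6R(\sigma_1,\ell)+8K\ell^4/m.$$
For large $C_1$, condition (3) therefore gives $\sigma_T\ge7\tau$ whenever $\ell_*\le\ell\le5\ell_*$. By (5) and Markov's inequality, all counts in this range differ from $T$ by less than $1/2$, except with probability at most
$$2\sum_{\ell\ge\ell_*}4T^416^{-\ell}\le\delta^4.$$
By (4), all counts with $\ell>5\ell_*$ have modulus below $\delta2^\ell/16$, except with probability at most
$$2\sum_{\ell>5\ell_*}(64T^2/\delta)^22^{-\ell}\le32\delta^22^{-\ell_*}\le8\delta^3.$$

The three exceptional probabilities sum to less than $\delta$. Outside these events, $\mathcal N_{\ell_*}>T/2>\delta2^{\ell_*}/16$. Hence $\ell_*\le\hat\ell\le5\ell_*$ and $\hat T=T$.

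2) On the same event, $\sigma_T\ge\tau_{\hat\ell}$. If (1) also holds, then $\Psi$ is feasible for (2). Every feasible matrix has rank at least $T$, so the minimum rank is $T$. The triangle inequality gives the error bound. ∎

**Discussion.** Since $\sigma_1\le\sqrt M$ and $T\le M$, the right side of (3) is always at most $C(M+\sqrt{M/\delta})\le Cn\epsilon^2$. Up to a universal constant, (3) is therefore never more restrictive than the hypothesis of [1].

The gain can be large. Write $\kappa=\sigma_1/\sigma_T$. Every probability matrix has $\sigma_1\ge\sqrt{M/L}$, so (3) holds as soon as
$$n\ge C(\kappa^2\lambda+\kappa\lambda^{9/2})\sqrt{L/M}.$$
If the entries of $\Psi$ are $O(1/L)$, then $\sigma_1^2=O(M/L)$, and the condition of [1] forces $n\gtrsim L$ however many documents there are. For the same matrices, the term $\sqrt M$ in [6] is replaced by $\sqrt{M/L}$, at the cost of powers of $\lambda$.

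If upper bounds $\sigma$ and $T$ on the norm and rank are supplied, we may instead use (5) directly with $u=1$, $\ell=\ell_*$ and $\tau=600\rho(\ell_*)$. The smallest nonzero singular value $\gamma$ then need only satisfy $n\gamma^2\ge C\sigma\lambda$. No additive term is needed, since this inequality and $\sigma\ge\gamma$ already give $n\gamma\ge C\lambda$.

## V. Exact rank recovery: lower bound

Let $\mathcal W(T,\sigma,\gamma)$ be the class of probability matrices, of any size, that have rank at most $T$ and all nonzero singular values in $[\gamma,\sigma]$.

**Theorem 6:** Let $T\ge2$, $0<\gamma\le\sigma/2$ and $n\gamma^2\le R(\sigma,\lambda)/12$. There are $L,M$ such that every rank estimator, possibly randomized, errs with probability greater than $\delta$ on some $L\times M$ matrix in $\mathcal W(T,\sigma,\gamma)$.

*Proof:* We use the standard second moment method for mixtures. Put $\beta=\min(1,\sigma/\sqrt2)$ and $h=\max(1,\lfloor\sigma^2/2\rfloor)$, so that $\sigma^2/4\le h\beta^2\le\sigma^2/2$. Let the probability vector $\psi$ put mass $\beta/2$ on each of words 1 and 2, and spread the rest evenly over $\lceil2/\beta^2\rceil$ further words. Then $\beta^2/2\le\|\psi\|^2\le\beta^2$.

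The null matrix is block diagonal, with $T-1$ copies of $\psi1_{2h}^\top$. Its rank is $T-1$, and its nonzero singular values lie in $[\sigma/2,\sigma]$.

For the alternative, choose a block uniformly, and choose uniform signs $b=(b_1,\dots,b_h,-b_1,\dots,-b_h)^\top$. Add $\frac{\theta\beta}2(e_1-e_2)b^\top$ to that block, where $\theta=\gamma/(\beta\sqrt h)\le1$. The result is a probability matrix with $T$ distinct columns. Since $e_1-e_2\perp\psi$ and $b\perp1_{2h}$, it has the null singular values and one more, equal to $\gamma$.

For two sign vectors $b,b'$ in the same block, the null expectation of the product of the likelihood ratios is
$$\prod_{i=1}^h(1+\beta\theta^2b_ib_i')^{2n}\le\exp\Big(2n\beta\theta^2\sum_ib_ib_i'\Big).$$
Its average over $b,b'$ is at most
$$\cosh^h(2n\beta\theta^2)\le\exp\min\Big(\frac{2n\gamma^2}\beta,\frac{8n^2\gamma^4}{\sigma^2}\Big)\le e^{\lambda/2}.$$
The last step holds because $n\gamma^2$ is at most one of $\lambda\min(\sigma,1)/6$ and $\sigma\sqrt\lambda/6$. For different blocks, the expectation is one. The likelihood ratio $\mathcal L$ of the mixture therefore satisfies $E_0\mathcal L^2\le1+e^{\lambda/2}/(T-1)$.

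Suppose that an estimator errs with probability at most $\delta$ on all these matrices. Cauchy–Schwarz, applied to the event that it returns $T$, gives
$$0.81\le(1-\delta)^2\le\delta E_0\mathcal L^2\le\delta+2e^{-\lambda/2}\le0.1+2/\sqrt{20},$$
a contradiction. ∎

**Corollary 7:** Let $T\ge2$ and $n\sigma\ge\lambda^9$. The threshold $\gamma_*$ for rank recovery on $\mathcal W(T,\sigma,\gamma)$ with confidence $1-\delta$ satisfies, up to universal constants,
$$n\gamma_*^2\asymp\begin{cases}\sigma\lambda,&\sigma\le1,\\ \lambda,&1\le\sigma\le\sqrt\lambda,\\ \sigma\sqrt\lambda,&\sigma\ge\sqrt\lambda.\end{cases}$$

*Proof:* The right side of (3) increases with the norm and the rank, and $\lambda^9/n\le R(\sigma,\lambda)$. Theorem 1 gives the upper bound. Also $R(\sigma,\lambda)/(12n)\le\sigma\lambda/(6n)\le\sigma^2/4$, so Theorem 6 gives the lower bound. ∎

## VI. Conclusion

We determined, up to universal constants, the singular value separation needed to count topics when $n\sigma_1\ge\ln^9(T/\delta)$. The estimator that attains it needs only one eigenvalue computation.

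The constants in our proofs are large, and we make no claim about empirical performance. We do not claim that the term $\lambda^9/n$ is necessary. The Frobenius error $2\epsilon$ is that of [1]. What has improved is the condition under which it comes with the exact rank.

## Appendix A: Proof of the trace moment bound

Let $Z=\operatorname{tr}(B_1H\cdots B_jH)$, $N=pj$ and $\bar\sigma=\sigma/\sqrt u$. Admissibility gives
$$\max_d\|\Psi_{\cdot d}\|\le\min(1,\sigma_1)\le\bar\sigma.\tag{6}$$

*1) Expansion into diagrams.* The quantity $|Z|^p$ is a product of $p$ traces with $N$ occurrences of $H$, which we call *slots*. Let $i^+$ be the cyclic successor of slot $i$ in its trace. Then
$$|Z|^p=\sum_{a,b}\prod_{i=1}^NH_{a_ib_i}C^{(i)}_{b_ia_{i^+}},$$
where each $C^{(i)}$ is one of the $B$'s or its entrywise conjugate.

Put $y=\sum_l\Psi_{ld}(e^{t_l}-1)$ and $\alpha=(1+\mathrm i)/2$. The cumulant generating function of $\xi_{di}$ is
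$$\ln(1+y+y^2/2)=\sum_{r\ge1}c_ry^r,\qquad c_r=(-1)^{r-1}(\alpha^r+\bar\alpha^r)/r.$$
Thus $c_1=1$, $c_2=0$ and $|c_r|\le1/r$.

Cumulants add over the independent vectors $\xi_{di},\xi'_{di}$, and $H$ is centered. The moment–cumulant formula and the chain rule therefore express $E|Z|^p$ as a weighted sum over *diagrams*. A diagram consists of:

- a partition of the slots into *groups* $V$ of size at least two;
- a type, $X$ or $Y$, for each group;
- a partition of each group $V$ into $r_V$ *cells*.

Its weight is $\prod_Vm^{1-|V|}r_V!\,c_{r_V}$, and its value is
$$\sum_{(d_V),(l_c)}\ \prod_V\prod_{c\subseteq V}\Psi_{l_cd_V}\ \prod_iC^{(i)}_{b_ia_{i^+}}.\tag{7}$$
The sum runs freely over one document per group and one word per cell $c$. For $i\in c\subseteq V$, the pair $(a_i,b_i)$ equals $(l_c,d_V)$ in type $X$ and $(d_V,l_c)$ in type $Y$.

Call groups of size two *pairs*, and the others *large*. Since $c_2=0$, we may assume that each pair has one cell. Suppose there are $h_2$ pairs and $h_3$ large groups, with $N_3=N-2h_2$ slots in large groups.

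*2) The network of a diagram.* We represent (7) as the contraction of a multigraph with a tensor at each node and a matrix on each edge. A *copy node* carries the tensor that is one when all its indices agree and zero otherwise.

- A large group has a copy node for its document and one for each cell. Each is joined by an identity edge to a *hub* with tensor $\sum_de_d\otimes\Psi_{\cdot d}^{\otimes r_V}$.
- A pair has a copy node for its word. Its document is represented by a *pair node* with tensor $\sum_de_d\otimes e_d\otimes\Psi_{\cdot d}$. An identity edge, called a *link*, joins the third index of this tensor to the word node.
- Each slot $i$ gives a *$C$-edge* from the node representing $b_i$ to the node representing $a_{i^+}$. It carries the relevant submatrix of $C^{(i)}$.

There are no loops, because no node represents both an $a$-index and a $b$-index.

Splitting the indices of a tensor into two nonempty sets turns it into a matrix, called a *flattening*. Every flattening of a copy node has norm one.

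Every flattening of a hub has norm at most $\sigma_1$. Indeed, up to transposition it is
$$\sum_d\Psi_{\cdot d}^{\otimes k}\big(e_d\otimes\Psi_{\cdot d}^{\otimes(r_V-k)}\big)^\top$$
for some $k\ge1$. The right vectors are orthogonal with norms at most one. The left vectors are the images under $\Psi\otimes I$ of the orthogonal vectors $e_d\otimes\Psi_{\cdot d}^{\otimes(k-1)}$, whose norms are also at most one.

A flattening of a pair node that separates its two document indices has norm $\max_d\|\Psi_{\cdot d}\|\le\bar\sigma$, by (6). Its remaining flattening has norm $\sigma_1$.

Each of the two nodes of a pair meets exactly two $C$-edges. Joining $C$-edges at these nodes partitions them into *chains*. Let $f$ be the number of closed chains. The other chains have both ends at large groups. There are $2N_3$ such ends, hence $N_3$ open chains.

*3) Connectivity.* The $p$ traces define $p$ closed walks, which pass through the hub or link of a group at each of its slots. Every edge is traversed, and always in the same direction. So the graph has no bridge and has at most $p$ components.

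No hub is a cut node. To see this in type $X$, start from the word node of any slot of the group, and follow the walk backward to the preceding slot of the same group, possibly the same slot. This reaches the document node without meeting the hub. In type $Y$, follow the walk forward.

Replace each copy node of degree $k\ge4$ by a cycle of $k$ copy nodes of degree three, joined by identity edges. This preserves the value. In each component, choose one edge, specified in Step 5, and subdivide it by two adjacent nodes $s,t$. Pieces of a link count as links, and pieces of a $C$-edge count as $C$-edges.

There are still no bridges, and hubs are still not cut nodes. Every other node has degree at most three, so it cannot be a cut node of a bridgeless graph. Each component is therefore 2-connected.

Let $\Gamma_0$ be the graph with all links deleted. Every $C$-edge lies on a cycle of $\Gamma_0$. Otherwise some cut of the full graph would consist of that edge and links. The walks traverse a $C$-edge once and a link twice, so they would cross this cut an odd number of times, which is impossible.

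Nodes of pairs have degree two in $\Gamma_0$. Consequently each chain lies within one *block* of $\Gamma_0$, meaning a maximal connected subgraph without a cut node of its own. At most $f+N_3$ blocks contain pair nodes.

*4) Ordering the nodes.* In each component we assign distinct real labels to the nodes, beginning with $0$ at $s$ and $1$ at $t$. An *ear* is a path with two distinct labeled ends and a nonempty, unlabeled interior. By Menger's theorem, a 2-connected graph with at least two labeled nodes and at least one unlabeled node contains an ear.

Repeatedly choose an ear with the fewest links, and label its interior monotonically between the labels of its ends. At the end, every node other than $s,t$ has both an earlier and a later neighbor.

Call a pair node *costly* if the ear that labeled it uses its link. For every other pair node, one $C$-edge leads to an earlier node and the other to a later node.

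We claim that each block $\mathcal B$ of $\Gamma_0$ contains at most two costly nodes. Consider the first ear that creates one in $\mathcal B$. This ear uses a link, so no link-free ear was available. Hence $\mathcal B$ had at most one labeled node, and its unlabeled part was connected.

Let $x,x'$ be the first and last interior nodes of the ear that lie in $\mathcal B$. The segment between them can be replaced by a path in the unlabeled part of $\mathcal B$, and the result is again an ear. By minimality, the segment contains no link. Thus only $x$ and $x'$ can become costly in $\mathcal B$ at this step.

At a costly node, the ear also uses a $C$-edge, which belongs to $\mathcal B$. So $\mathcal B$ now has at least two labeled nodes, and link-free ears remain available until it is fully labeled. This proves the claim. In total, at most $2(f+N_3)$ nodes are costly.

*5) The value of a diagram.* We now specify the subdivided edge in each component.

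- If $\Lambda=T$, take an edge at a word index of a hub or pair node. Its identity matrix can be replaced, without changing the value, by the projection onto the column space of $\Psi$.
- If $\Lambda=\|B_i\|_*$, take a $C$-edge coming from $B_i$ or its conjugate. One exists because the component contains an entire walk.

In both cases, the singular value decomposition writes the matrix on this edge as a sum of outer products of unit vectors, with nonnegative coefficients totaling at most $\Lambda$. For each term, delete the edge $st$ and place the two unit vectors at $s$ and $t$.

Now contract the nodes in increasing order of label. The running state is a vector indexed by the edges between processed and unprocessed nodes. Each node other than $s,t$ applies one of its flattenings, tensored with an identity. Each edge applies a matrix of norm at most one.

By Step 2, a hub contributes a factor of at most $\sigma$. A costly pair node contributes at most $\bar\sigma\sqrt u$, and any other pair node at most $\bar\sigma$. Since $\Lambda\ge1$, the modulus of (7) is at most
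$$\Lambda^p\,\sigma^{h_3}\,\bar\sigma^{h_2}\,u^{f+N_3}.\tag{8}$$

*6) Summation.* Fix the set $J$ of slots in large groups. There are at most $2^N$ choices. The number $f$ depends only on $J$ and the pairing of the other slots.

To count pairings, let $\mathcal G$ be a $u\times u$ matrix of independent real standard Gaussians. Form $p$ traces with the same slots, placing $e_1e_1^\top$ in the slots of $J$ and $\mathcal G$ in the others. By Wick's formula, the expectation of their product is $\sum_{\text{pairings}}u^f$: the index is constant along each chain, and equals $1$ on open chains.

The modulus of the product is at most $u^p\|\mathcal G\|^{2h_2}$. Integrating the bound $\Pr(\|\mathcal G\|>2\sqrt u+t)\le e^{-t^2/2}$ of [18] shows that the pairs contribute, with their weights and types,
$$\Big(\frac{2\bar\sigma}m\Big)^{h_2}\sum_{\text{pairings}}u^f\le u^p\Big(\frac{C\bar\sigma(N+u)}m\Big)^{h_2}.\tag{9}$$

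For large groups, let $g_k$ be the sum of $(r-1)!$ over all partitions of a $k$-set, where $r$ is the number of cells. Then $\sum_{k\ge1}g_ky^k/k!=-\ln(2-e^y)$. The terms with $k\ge3$ therefore sum to at most $Cy^3$ for $0\le y\le1/4$.

By (8), a large group of size $k$ contributes at most $2\sigma m^{1-k}u^kg_k$. The exponential formula bounds the sum over partitions of $J$ by
$$N_3!\,x^{-N_3}\exp(C\sigma u^3x^3/m^2)\qquad\text{for }0<x\le m/(4u).$$
Take $x=\min\{\sqrt{Nm/\bar\sigma},\,m/(4u^{7/2})\}$. Then $\sigma u^3x^3/m^2=(\bar\sigma x^2/m)(u^{7/2}x/m)\le N$. The large groups thus contribute at most
$$e^{CN}\Big(\sqrt{N\bar\sigma/m}+4Nu^{7/2}/m\Big)^{N_3}.\tag{10}$$

Multiplying (9) by (10) and summing over $J$ gives $E|Z|^p\le(u\Lambda)^p\rho(N+u)^N$, for a large enough universal $C_0$. ∎

## Appendix B: Proof of the bounds for the smooth count

*1) The filter.* The polynomial $q_\ell$ maps $[0,1]$ into itself and satisfies $q_\ell(x)+q_\ell(1-x)=1$. For complex $|x|\le1/40$,
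$$|q_\ell(x)|\le\big(4|x|(1+|x|)\big)^\ell\le8^{-\ell}.$$
If $|\zeta|\le1/4$, then $|1-\sin^2\zeta/\zeta^2|\le16\sinh^2(1/4)-1<1/40$. If $\zeta$ is within $1/4$ of a real number of modulus at least $7$, then $|\sin^2\zeta/\zeta^2|\le\cosh^2(1/4)/6.75^2<1/40$. Hence
$$\begin{aligned}|\phi(z)|&\le8^{-\ell}&&\text{if }|z|\le\tau/4,\\ |\phi(z)-1|&\le8^{-\ell}&&\text{if }|z-x|\le\tau/4\text{ for some real }|x|\ge7\tau.\end{aligned}\tag{11}$$

An entire function of exponential type at most $\Omega$ that is bounded by one on $\mathbb R$ is bounded by $e^{\Omega|\operatorname{Im}z|}$ on $\mathbb C$ [17, Ch. 6]. Therefore
$$|\phi(z)|\le e^{4\ell|\operatorname{Im}z|/\tau}.\tag{12}$$

*2) Taylor coefficients.* Expand the entire function $\operatorname{tr}\phi(P+tH)=\sum_{j\ge0}D_jt^j$. Then $2\mathcal N=\sum_jD_j$ and $D_0=2\sum_a\phi(\sigma_a)$.

Let $U_r$ be the union of the discs of radius $r$ about the distinct eigenvalues of $P$, of which there are at most $3T$. Write $G=(zI-P)^{-1}$. The resolvent expansion for small $t$ gives
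$$D_j=\frac1{2\pi\mathrm i}\int_{\partial U_r}\phi(z)\operatorname{tr}\big(G(HG)^j\big)\,dz.$$
For $j\ge1$, the trace equals $-j^{-1}\frac d{dz}\operatorname{tr}(HG)^j$ and has no residues. We may thus subtract a constant from $\phi$ on each component of $U_r$.

Let $\eta$ bound the modulus of the resulting function on $\partial U_r$. This boundary has length at most $6\pi Tr$, and $\|G\|=1/r$ on it. Lemma 3, after rescaling the $B_i$, and Minkowski's inequality give
$$\|D_j\|_2\le3\ell T^2\eta\Big(\frac{\rho(2j+u)}r\Big)^j.$$
Here $\rho(2j+u)\le3\max(1,j/\ell)\rho(\ell)\le\max(1,j/\ell)\,\tau/200$.

*3) Summation.* Take $r=j\tau/(4\ell)$. By (12) we may use $\eta=e^j$, so
$$\|D_j\|_2\le3\ell T^2\Big(\frac{\max(1,\ell/j)}{16}\Big)^j.\tag{13}$$
The last factor is at most $(\ell/16)^j/j!$ for $j\le\ell$, and equals $16^{-j}$ for $j>\ell$. Hence
$$\|\mathcal N\|_2\le T+\tfrac32\ell T^2e^{\ell/16}\le4T^22^{\ell/2},$$
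which is (4).

Now suppose that $\sigma_T\ge7\tau$. For $1\le j\le\ell$, take $r=\tau/4$. By (11) we may use $\eta=8^{-\ell}$, which gives $\|D_j\|_2\le3\ell T^28^{-\ell}50^{-j}$. For $j>\ell$, keep (13). Since $|D_0/2-T|\le T8^{-\ell}$,
$$\|\mathcal N-T\|_2\le2\ell T^28^{-\ell}\le T^24^{-\ell}.\qquad∎$$

## Appendix C: Proof of the bound for the scale estimate

Write $v=v_\ell$, $\omega=(\sum_a\sigma_a^{2\ell})^{1/(2\ell)}$ and $W=\frac12\operatorname{tr}(P+H)^{2\ell}$. We apply Lemma 3 with $(\sigma,u)=(v,1)$ and $p=2\ell$.

The expansion of $2W$ has $\binom{2\ell}j$ terms with $j\ge1$ factors $H$. By cyclicity, each has the form $Z=\operatorname{tr}(P^{k_1}H\cdots P^{k_j}H)$ with $\sum_ik_i=2\ell-j$.

Let $\Pi_t$ project onto the eigenvalues of $P$ of modulus above $t$. For $k_i\ge1$,
$$P^{k_i}=\int_0^\infty k_it_i^{k_i-1}\operatorname{sign}(P)^{k_i}\,\Pi_{t_i}\,dt_i.$$
Insert these integrals into $Z$. In Lemma 3, use the nuclear norm of the factor with the largest $t_i$, which equals $2\sum_a\prod_{i:k_i\ge1}\mathbf 1\{t_i<\sigma_a\}$. Integration gives
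$$\|Z\|_{2\ell}\le2\sum_{a=1}^T\sigma_a^{2\ell-j}\,\rho(2\ell j+1)^j.$$
If all $k_i$ vanish, the same bound follows from $\Lambda\le T$.

By Hölder's inequality and $T\le2^\ell$, we have $\sum_a\sigma_a^{2\ell-j}\le2^{j/2}v^{2\ell-j}$. Also $\binom{2\ell}j\le(2e\ell/j)^j$ and $\rho(2\ell j+1)\le3j\rho(\ell)$. Thus
$$\|W-\omega^{2\ell}\|_{2\ell}\le v^{2\ell}\sum_{j\ge1}\Big(\frac{24\ell\rho(\ell)}v\Big)^j.$$
Since $v\ge K\ell^3/m$, the ratio in parentheses is at most $48C_0/\sqrt K$. For large $K$, the right side is at most $v^{2\ell}/8$.

By Markov's inequality, $|W-\omega^{2\ell}|\le v^{2\ell}/2$ with probability at least $1-16^{-\ell}$. On this event, $\max\{W^{1/(2\ell)},K\ell^3/m\}$ lies in $[v/\sqrt2,\sqrt2v]$, whichever term attains the maximum defining $v$. Multiplying by $\sqrt2$ and rounding up to a power of two gives $v\le\hat\sigma_\ell<4v$. ∎
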